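# FITTING DISCONTINUOUS REGRESSION SURFACES ON A GRID: THE MINIMAX EXPONENT FOR INFINITELY SMOOTH, NONOSCILLATING JUMP BOUNDARIES IN FOUR OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

A piecewise smooth regression function is observed with Gaussian noise on a regular grid of $n^d$ points, and a fit is judged by its mean squared error at those points. The usual price of unknown jump locations is $n^{-1}$, however smooth the jump boundaries are. We show that it drops to $n^{-2+o(1)}$ when $d\ge4$, the boundaries are infinitely smooth, and each straight line crosses them a bounded number of times. The exponent 2 cannot be improved. Flat faces, corners, crossings and vanishing jump sizes are allowed. For boundaries with $\beta$ derivatives our upper bound is $n^{-2+\beta^{-1/4}+o(1)}$. Under a finite type condition, and for $\beta$ large enough, a local polynomial approximation to the boundaries attains this bound in polynomial time. For $d=3$ and infinitely smooth boundaries we show only that the exponent lies between $13/7$ and 2. The proofs rest on a bound, sharp in the exponent for $d\ge4$, for sets of grid points that lie on an infinitely smooth hypersurface and have boundedly many points on each line.

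*AMS subject classifications.* Primary 62G08; secondary 62C20, 11P21, 11D45.

*Key words and phrases.* Determinant method, discontinuous regression surfaces, equally spaced design, jump location surfaces, lattice points, minimax rate.

**1. Introduction.** This paper studies how accurately a discontinuous regression function can be recovered from noisy values on an equally spaced design. A medical scan is a three-dimensional example, and a sequence of scans over time is a four-dimensional one. The intensity varies smoothly inside each organ and jumps at its boundary. We call such boundaries *jump location surfaces* (JLSs).

For planar data, Qiu (1998) proposed to approximate the jump curve by a line in each window and to smooth on one side of that line. He wanted weak assumptions on the curves, and he left two matters open. One is the behavior of the fit around singular points, such as crossings, sharp corners and places where the jump vanishes. The other is how much can be gained from approximations of higher order. We study these questions in dimension $d\ge3$, with $N=n^d$ observations and with mean squared error (MSE) at the design points as the criterion.

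The existing theory gives two very different answers. With a random design, a boundary with $\beta$ derivatives contributes $N^{-\beta/(\beta+d-1)}$ to the risk [Korostelev and Tsybakov (1993)]. This approaches $n^{-d}$ as $\beta$ grows. Smooth edges are rewarded in a similar way in the planar models of Donoho (1999) and Dossal, Le Pennec and Mallat (2011). When the data are point values on a grid, however, the standard rate is $n^{-1}$ for every $\beta\ge1$ [Korostelev and Tsybakov (1993); see also Arias-Castro, Salmon and Willett (2012)]. Hall and Raimondo (1998) found that a planar curve can be approximated from gridded data to less than the grid spacing, at a local rate governed by the arithmetic of its slope.

For the MSE at the design points, the rate $n^{-1}$ has a simple cause. A boundary that nearly coincides with a hyperplane of the grid can weave above and below its $n^{d-1}$ points in any pattern, while all its derivatives stay tiny. We exclude this by assuming that each line crosses a boundary a bounded number of times. Our main result is that for $d\ge4$, infinitely smooth boundaries of this kind, and Hölder smoothness $\alpha$ between them, the minimax MSE is

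$$n^{-\min\{2\alpha d/(2\alpha+d),\,2\}+o(1)}.\tag{1.1}$$

So the cost of the jumps is about the square of its classical value, and no estimator can reduce it further.

The problem reduces to counting lattice points. A strictly convex hypersurface of diameter $n$ contains $O(n^{d-2+2/(d+1)})$ integer points [Jarník (1926); Andrews (1963)]. Schmidt (1985, 1986) treated more general hypersurfaces and obtained the exponent $2+4/9$ in $\mathbb R^4$. For smooth convex bodies of positive curvature, the remainder estimate of Guo (2012) gives the exponent $d-2+(d^2+3d+8)/(d^3+d^2+5d+4)$ when $d\ge4$. In the plane the sharp exponent $1/2$ is due to Bombieri and Pila (1989) for strictly convex $C^\infty$ curves, and to Chen, Xi and Yang (2026) for $C^4$ curves. We obtain the sharp exponent $d-2$ for $C^\infty$ hypersurfaces in every dimension $d\ge4$. A condition on lines takes the place of any assumption on curvature.

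The method of Bombieri and Pila puts the points on a few algebraic hypersurfaces. One then needs bounds that are uniform in the coefficients. Such bounds have been developed by Heath-Brown (2002), Browning, Heath-Brown and Salberger (2006) and Salberger (2023). The obstacle is degree three, where the best published uniform bound known to us loses a factor $n^{1/7}$ [Salberger (2015)].

We avoid this loss by working in four variables instead of slicing down to three. Salberger's gain on cubic surfaces comes from polynomials that vanish at a point to higher order than a dimension count predicts. On a cubic threefold the corresponding gain is exactly what is needed. It leaves the points on auxiliary surfaces and curves, which may reduce badly modulo the primes in use. We handle these by exchanging one prime at a time and applying Ramsey's theorem. This step develops the idea, due to Salberger (2023), of comparing auxiliary varieties attached to different moduli.

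Section 2 describes the model and the counting theorems. Section 3 applies them to the approximation of the JLSs. Two fits are defined in Section 4, and their rates are given in Section 5. Section 6 lists what remains open. All proofs are in the Appendix.

**2. Design points near a jump location surface.** Let $d\ge3$ and $\mathcal X=\{i/n:i\in\{1,\dots,n\}^d\}$. We observe

$$z(x)=f(x)+\xi(x),\qquad x\in\mathcal X,\tag{2.1}$$

where the errors $\xi(x)$ are independent $N(0,\sigma^2)$ variables and $\sigma>0$ is fixed. The risk of a fit $\hat f$ is

$$\operatorname{MSE}(\hat f,f)=\frac1N\sum_{x\in\mathcal X}\mathbb E\{\hat f(x)-f(x)\}^2.$$

Fix integers $\beta\ge2$ and $K\ge2$, and numbers $\alpha>0$ and $M\ge2d$. Let $\Sigma(\beta,M)$ be the set of $C^\beta$ functions on $[0,1]^{d-1}$ whose partial derivatives of orders $0,\dots,\beta$ are bounded by $M$. Write $x^{(\nu)}$ for $x$ with its $\nu$th coordinate deleted. A *fragment* is a set

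$$E=\{x\in[0,1]^d:x_\nu\le\varphi(x^{(\nu)})\},\qquad 1\le\nu\le d,\quad\varphi\in\Sigma(\beta,M),$$

and the graph of $\varphi$ is its JLS. We use one of the following two conditions.

(C1) Every line meets $E$ in a union of at most $K$ intervals.

(C2) $K<\beta$, and $\max_{2\le j\le K}|\partial_w^j\varphi(y)|\ge1/M$ for every point $y$ and every unit vector $w$.

Condition (C1) holds for all convex or concave $\varphi$, including linear ones, and for polynomials of degree at most $K$. Condition (C2) says that lines have finite order of contact with the JLS. For $\beta\ge3$ it holds with $K=2$ if the Hessian of $\varphi$ is definite with eigenvalues of modulus at least $1/M$.

Given fragments $E_1,\dots,E_K$, let $s(x)\in\{0,1\}^K$ record which of them contain $x$. We consider regression functions of the form

$$f(x)=g_{s(x)}(x),\tag{2.2}$$

where each of the $2^K$ functions $g_s$ lies in the Hölder ball of exponent $\alpha$ and radius $M$ on $[0,1]^d$. Imaizumi and Fukumizu (2019) build regions from fragments in a similar way. We write $\mathcal F_1$ for the class in which all the fragments satisfy (C1), and $\mathcal F_2$ for the class in which they all satisfy (C2).

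The JLSs may cross or touch, and the jump may vanish anywhere. The number $K$ is only an upper bound, since fragments may be repeated. Closed boundaries can be treated by first cutting the design space into a fixed number of cubes in which they are graphs.

We need to know how many design points can lie extremely close to a JLS. The algebraic case comes first.

THEOREM 2.1. *Let $d\in\{3,4\}$ and $B\ge2$. Suppose that a nonzero polynomial of degree at most $D$ vanishes on a set $A\subset\mathbb Z^d\cap[-B,B]^d$, and that no line contains more than $K$ points of $A$. Then for every $\varepsilon>0$,*

$$\#A\le C(D,K,\varepsilon)\,B^{\kappa+\varepsilon},$$

*where $\kappa=2$ if $d=4$ and $\kappa=8/7$ if $d=3$. If $d=3$ and the polynomial has no irreducible factor of degree three over $\mathbb C$, one may take $\kappa=1$.*

Appendix A contains the proof. The exponents for $d=3$ are those of Salberger (2015, 2023). They are included because the same argument yields them under our hypotheses. The essential new case is that of a cubic in four variables.

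For the rest of the paper, put

$$\eta=\beta^{-1/\min(d,4)},\qquad \rho=\begin{cases}2-\eta,&d\ge4,\\ (13-6\eta)/7,&d=3.\end{cases}\tag{2.3}$$

THEOREM 2.2. *Let $d\ge3$, $\varphi\in\Sigma(\beta,M)$ and $C_0>0$. Let $T$ be a set of points $x\in(n^{-1}\mathbb Z)^d$ with $x^{(d)}\in[0,1]^{d-1}$ and*

$$|x_d-\varphi(x^{(d)})|\le C_0n^{-\eta\beta}.$$

*If no line contains more than $K$ points of $T$, then $\#T\le Cn^{d-\rho+\varepsilon}$ for every $\varepsilon>0$. The constant depends only on $d,\beta,M,K,C_0$ and $\varepsilon$.*

This is proved in Appendix B. As an example, let $S\subset\mathbb R^d$, $d\ge4$, be a compact $C^\infty$ hypersurface that meets each line in boundedly many points. Any smooth strictly convex boundary qualifies. Covering $S$ by finitely many graphs and taking $\beta$ large, we find that $nS$ contains $O(n^{d-2+\varepsilon})$ integer points. The unit sphere shows that the exponent $d-2$ is best possible.

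**3. Higher-order approximation to the JLSs.** The data depend on a fragment only through its *trace* $E\cap\mathcal X$. The first part of the next theorem says that there are few traces. The second part concerns a local approximation. Divide $(0,1]^d$ into half-open cubes of side $h=1/\lceil n^\eta\rceil$, called *windows*. In each window replace $\varphi$ by its Taylor polynomial of degree $\beta-1$ at the projection of the window's center. Denote the resulting approximation to $E$ by $\tilde E$.

THEOREM 3.1. *Let $d\ge3$ and $\varepsilon>0$.*

(i) *The fragments satisfying* (C1) *have at most $\exp(Cn^{d-\rho+\varepsilon})$ distinct traces.*

(ii) *If $E$ satisfies* (C2) *and $\beta>K^{3/2}$, then $E$ and $\tilde E$ differ at no more than $Cn^{d-\rho+\varepsilon}$ design points.*

*The constants depend only on $d,\beta,M,K$ and $\varepsilon$.*

See Appendix C for the proof. Part (ii) does not follow from the small volume between the two boundaries, because a slab of arbitrarily small volume can contain $n^{d-1}$ design points.

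**4. Two surface fits.** Both fits use windows of side $h$ to locate the jumps. Each window is divided into *smoothing cubes* of side

$$b=h/\lceil hN^{1/(2\alpha+d)}\rceil.$$

In each window we choose $K$ candidate sets. They divide its design points into at most $2^K$ groups, according to which candidates contain a point. On the part of each group that lies in each smoothing cube we fit a polynomial of degree less than $\alpha$ by least squares. We keep the choice of candidates with the smallest residual sum of squares in the window.

For the *global fit* $\hat f_1$ we take $h=1$. The candidates are the traces of fragments satisfying (C1).

For the *local fit* $\hat f_2$ we take $h=1/\lceil n^\eta\rceil$. The candidates are the sets $\{x_\nu\le p(x^{(\nu)})\}$, where $1\le\nu\le d$ and $p$ is any polynomial of degree less than $\beta$. This is a higher-order counterpart of one-sided local smoothing.

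For fixed $\nu$, the trace of a local candidate is determined by the position of $p$ in an arrangement of at most $N$ hyperplanes in a space of fixed dimension. There are $N^{O(1)}$ such positions, and they can be listed in polynomial time [Edelsbrunner, O'Rourke and Seidel (1986)]. Hence $\hat f_2$ takes $N^{O(1)}$ arithmetic operations, with an exponent depending on $d,\beta$ and $K$. We make no computational claim for $\hat f_1$.

**5. Convergence rates of the fitted surfaces.** In this section the constants may depend on $d,\alpha,\beta,K,M,\sigma$ and $\varepsilon$, but not on $n$.

THEOREM 5.1. *Let $d\ge3$ and $\varepsilon>0$, and let $\rho$ be given by* (2.3). *Then*

$$\sup_{f\in\mathcal F_1}\operatorname{MSE}(\hat f_1,f)\le C\{N^{-2\alpha/(2\alpha+d)}+n^{-\rho+\varepsilon}\}.$$

*If $\beta\ge7$ and $\beta>K^{3/2}$, the same bound holds for $\hat f_2$ over $\mathcal F_2$.*

No neighborhood of the singular points or of the border of the design space is excluded.

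To state the limiting result, fix a sequence $M_\beta\ge2d$. Let $\mathcal F_\infty$ be the class of functions (2.2) whose fragments satisfy (C1) and have $\varphi\in\Sigma(\beta,M_\beta)$ for every $\beta$.

THEOREM 5.2. *Let $d\ge3$, and let $\mathcal F$ be $\mathcal F_1$, $\mathcal F_\infty$ or, if $K<\beta$, $\mathcal F_2$. There is $c>0$ such that, for large $n$,*

$$\inf_{\hat f}\sup_{f\in\mathcal F}\operatorname{MSE}(\hat f,f)\ge c\{N^{-2\alpha/(2\alpha+d)}+n^{-2}\},$$

*where the infimum is over all estimators.*

These theorems are proved in Appendices D and E. Theorem 5.1 applies to $\mathcal F_\infty$ with $\beta$ as large as we please, so the two together give the main result.

COROLLARY 5.1. *For $d\ge4$, the minimax MSE over $\mathcal F_\infty$ is given by* (1.1). *If $\alpha<d/(d-2)$, it is of exact order $N^{-2\alpha/(2\alpha+d)}$.*

Thus for $\alpha<d/(d-2)$ the unknown jumps do not change the rate of ordinary nonparametric regression [Stone (1982)]. For $\alpha>d/(d-2)$ they determine it.

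**6. Concluding remarks.** We have found the minimax exponent for infinitely smooth, nonoscillating JLSs in every dimension $d\ge4$. Several questions are not settled.

For $d=3$ our bounds on the cost of the jumps over $\mathcal F_\infty$ are $n^{-2}$ and $n^{-13/7+o(1)}$. By the last sentence of Theorem 2.1, cubic surfaces are the only obstacle to closing this gap. For finite $\beta$ we do not expect the loss $\beta^{-1/4}$ to be optimal.

The results concern the error at the design points. They do not extend to integrated squared error over $\mathcal F_1$, since a flat boundary can move between two layers of the grid without changing the data. Finally, our fits use the smoothness parameters, and the polynomial running time of $\hat f_2$ has a high degree. A fast, data-driven version would be needed in practice.

## APPENDIX

We write $X\lesssim Y$ for $X=O(Y)$. The implied constants never depend on $n$, on $B$ or on the coefficients of a polynomial. We may assume throughout that $n$ and $B$ are large.

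**A. Proof of Theorem 2.1.** A *box point* is a point of $\mathbb Z^d\cap[-B,B]^d$. Algebraic sets are taken over $\mathbb C$, and the degree of such a set is the sum of the degrees of its irreducible components. We use three standard facts. First, $\deg(X\cap Y)\le\deg X\deg Y$. Second, the closure of a linear image of $X$ has degree at most $\deg X$ [for both, see Heintz (1983)]. Third, a set of dimension $r$ and bounded degree contains $O(B^r)$ box points.

LEMMA A.1. *Let $r\ge1$, let $G\in\mathbb Q[X_0,\dots,X_r]$ be irreducible over $\mathbb C$ and of degree $e\ge2$, and let $P$ be a nonsingular rational point of $\{G=0\}$. Let $R_m$ be the space of polynomials of degree at most $m$ modulo multiples of $G$. Let $R_m^t$ be the subspace of those that vanish at $P$, as functions on $\{G=0\}$, to order at least $t$. Then*

$$\Omega_m:=\sum_{t\ge1}\dim R_m^t\ \ge\ \frac{e\,\omega\,m^{r+1}}{(r+1)!}-O_{r,e}(m^r)$$

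*for each of the following values of $\omega$:* (a) $re^{1/r}$; (b) $r+2-2/e$; (c) $r+3/2$, *provided that $e\ge3$.*

PROOF. We have

$$H(T):=\sum_m(\dim R_m)T^m=\frac{1-T^e}{(1-T)^{r+2}},\qquad \dim R_m=\frac{em^r}{r!}+O(m^{r-1}).\tag{A.1}$$

Vanishing to order $t$ imposes at most $\binom{t+r-1}{r}$ linear conditions. Summing over $t\le e^{1/r}m$ gives (a).

For (b) and (c), note that $\Omega_m$ is at least the sum of the orders of the elements of any basis of $R_m$. Choose rational affine coordinates $x=(x_1,\dots,x_r)$ and $u$, centered at $P$, in which

$$G=u+G_2(x,u)+\dots+G_e(x,u),$$

with $G_j$ homogeneous of degree $j$. On the hypersurface, $u$ vanishes to order at least two. Homogenize with a variable $z$, so that $R_m$ is the part of degree $m$ of $\mathbb Q[z,x,u]$ modulo the homogenized $G$.

For (b), give $z,x_i,u$ the weights $0,1,2$. The part of lowest weight of the single relation is $z^{e-1}u+z^{e-2}G_2(x,0)$. It has degree $e$ and weight 2.

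Statement (c) follows from (b) when $e\ge4$. When $e=3$, add a variable $w$ of degree 2 and weight 3, and present the same ring by the two relations

$$zu+G_2(x,u)-w=0,\qquad zw+G_3(x,u)=0.$$

The second relation shows that $w$ vanishes to order at least three when $z=1$. The parts of lowest weight are

$$zu+G_2(x,0),\qquad zw+G_3(x,0),$$

with (degree, weight) equal to $(2,2)$ and $(3,3)$. A nonconstant common factor could involve neither $u$ nor $w$, so it would divide $z$, $G_2(x,0)$ and $G_3(x,0)$. This would force $G_2(x,0)=G_3(x,0)=0$, and then $u$ would divide $G$. The two forms are therefore coprime, and so they form a regular sequence.

In either case let $\bar R$ be the polynomial ring modulo the parts of lowest weight. Its Hilbert series, with $T$ marking degree and $Y$ marking weight, is

$$H(T,Y)=\frac{\prod_{\rm relations}(1-T^iY^j)}{\prod_{\rm variables}(1-T^iY^j)},$$

where $(i,j)$ denotes degree and weight. In particular $H(T,1)=H(T)$.

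Take a basis of $\bar R_m$ consisting of monomials. Modulo the original relations, every monomial of degree $m$ is a combination of basis monomials of the same weight and monomials of larger weight. The weights are at most $2m$, so by downward induction the basis monomials span $R_m$. The dimensions agree, so they form a basis of $R_m$. Each of them vanishes at $P$ to order at least its weight.

The sum of their weights is the coefficient of $T^m$ in

$$\partial_YH(T,1)=H(T)\Big\{\sum_{\rm variables}\frac{jT^i}{1-T^i}-\sum_{\rm relations}\frac{jT^i}{1-T^i}\Big\}.$$

At $T=1$ the leading term is $e\omega(1-T)^{-r-2}$, where $\omega=\sum_{\rm variables}j/i-\sum_{\rm relations}j/i$. Any other poles are simple and lie at roots of unity. In the first case $\omega=r+2-2/e$. In the second, $\omega=r+2+3/2-1-1=r+3/2$. □

The next lemma is the $p$-adic determinant argument of Heath-Brown (2002), with Lemma A.1 as its input.

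LEMMA A.2. *Let $\delta>0$. Let $W\subset\mathbb C^d$ be irreducible, of dimension $r$ with $1\le r\le d-1$, of degree at most $D$, and not an affine subspace. Put $\theta=r/(r+1)$. If $r=d-1$, one may instead put $\theta=r/\omega$, with any $\omega$ allowed in Lemma* A.1 *for $e=\deg W$. There are a proper algebraic subset $W^\flat\subset W$ of degree $O(1)$ and an integer polynomial $\Delta_W$ such that the following hold for every box point $P\in W\setminus W^\flat$.*

(i) $0<|\Delta_W(P)|\le B^{O(1)}$.

(ii) *If $q\ge B^{\theta+\delta}$ is squarefree and coprime to $\Delta_W(P)$, then the box points of $W$ that are congruent to $P$ modulo $q$ lie in a proper algebraic subset of $W$ of degree $O(1)$.*

(iii) *If $r=d-1$, then $W$ is defined by an integer polynomial $G$, irreducible over $\mathbb C$, with coefficients of size $B^{O(1)}$, and $\Delta_W$ is a partial derivative of $G$.*

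*The constants depend only on $D$ and $\delta$.*

PROOF. Choose $r$ coordinates that are algebraically independent on $W$. Since $W$ is not an affine subspace, some other coordinate is not an affine function of these on $W$. Let $\pi$ be the projection onto these $r+1$ coordinates. The closure of $\pi(W)$ is an irreducible hypersurface $\{G=0\}$ of degree $e$, with $2\le e\le D$.

Consider the polynomials of degree at most $e$ that vanish at the images of all box points of $W$. If one of them, say $F$, is not a multiple of $G$, take $W^\flat=W\cap\{F\circ\pi=0\}$, and there is nothing more to prove. Otherwise $G$ spans the solution space of a linear system with integer coefficients of size at most $B^D$. By Cramer's rule we may then take its coefficients to be integers of size $B^{O(1)}$. Number the variables so that $\partial_0G\ne0$, and set

$$\Delta_W=(\partial_0G)\circ\pi,\qquad W^\flat=W\cap\{\Delta_W=0\}.$$

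This gives (i) and (iii).

For (ii), note that $\theta=r/\omega$ for a value $\omega$ for which the bound of Lemma A.1 holds, since the value in (b) is at least $r+1$. Choose a monomial basis $F_1,\dots,F_l$ of $R_m$ by extending a basis of $R_j$ to one of $R_{j+1}$ for each $j<m$. By (A.1) the sum of the degrees is $erm^{r+1}/(r+1)!+O(m^r)$. Let $P_1,\dots,P_l$ be box points of $W$ congruent to $P$, and put $\mathcal D=\det(F_i(\pi P_j))$. Then

$$|\mathcal D|\le l!\,B^{erm^{r+1}/(r+1)!+O(m^r)}.\tag{A.2}$$

Let $p$ be a prime factor of $q$, and put $y_i=X_i-(\pi P)_i$ for $1\le i\le r$. Since $p\nmid\partial_0G(\pi P)$, Hensel's lemma expresses $X_0$ on this residue class of the hypersurface as a power series in $\mathbb Z_p[[y_1,\dots,y_r]]$. Each $F_i$ thus becomes such a series. In the $\mathbb Z_p$-module spanned by the $F_i$, the elements of order at least $t$ form a saturated submodule of rank $\dim R_m^t$. After a change of basis in $GL_l(\mathbb Z_p)$, the orders of the basis elements therefore add up to $\Omega_m$. A series of order $t$ takes values in $p^t\mathbb Z_p$ at our points. Hence $p^{\Omega_m}$ divides $\mathcal D$, and so does $q^{\Omega_m}$.

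Now $q^\omega\ge B^{r+\omega\delta}$. Lemma A.1 and (A.2) force $\mathcal D=0$ if $m$ is a large enough constant and $B$ is large. This holds for every choice of the $P_j$. So some nonzero element of $R_m$ vanishes at the images of all the points in question, which proves (ii). □

The hypothesis on lines disposes of the cases of low degree. When $d=4$, call a two-dimensional affine plane *short* if it contains an integer point and is parallel to two independent integer vectors of length at most $4B^{1/3}$.

LEMMA A.3. *Let $A$ be a set of box points with at most $K$ on each line.*

(i) *A hyperplane contains $O(B^{d-2})$ points of $A$.*

(ii) *An irreducible quadric hypersurface contains $O(B^{d-2+\varepsilon})$ points of $A$.*

(iii) *Let $d=4$ and $V=\{G=0\}$, where $G$ is an integer polynomial, irreducible over $\mathbb C$, of degree $e$ with $3\le e\le D$. The short planes contained in $V$ together contain $O(B^2)$ points of $A$.*

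PROOF. Let $\Pi$ be a rational affine subspace of dimension $r\ge1$. Let $\lambda_1\le\dots\le\lambda_r$ be the successive minima of the lattice of integer vectors parallel to $\Pi$. In a reduced basis of this lattice, the $i$th coordinate of a difference of two box points of $\Pi$ is $O(B/\lambda_i)$. Fixing all coordinates but the first leaves a line. Therefore

$$\#(A\cap\Pi)\lesssim\prod_{i=2}^r(1+B/\lambda_i).\tag{A.3}$$

Applying this to the affine span of the points in a hyperplane gives (i).

For (ii) it is enough to treat $d=3$. The case $d=4$ then follows by fixing one coordinate, with (i) used for reducible or linear sections. By Lemma A.2(iii), we may assume that the quadric has an equation $G$ with integer coefficients of size $B^{O(1)}$.

Suppose first that the quadratic part of $G$ has rank at least two. Its adjugate is a nonzero quadratic form, so it is nonzero at some $a\in\{0,1\}^3$. The quadratic part is then nondegenerate on the plane $a\cdot x=0$. The box points lie on $O(B)$ translates of this plane. On each translate, completing squares turns $G=0$ into an equation

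$$X^2-c_1Y^2=c_2,\qquad c_1\ne0,$$

by an injective affine substitution. All the quantities are integers of size $B^{O(1)}$. If $c_2\ne0$, the divisor bound for binary quadratic equations gives $O(B^\varepsilon)$ solutions of that size [Vaughan and Wooley (1995), Lemma 3.5]. If $c_2=0$, the solutions lie on two lines. The total is $O(B^{1+\varepsilon})$.

If the rank is one, the quadric is a cylinder over a parabola. Choose one point of $A$ on each generating line that meets $A$, and list these points $P_1,\dots,P_l$ in their order along the parabola. It suffices to show that $l\lesssim B$, and we may assume $l\ge5$. Project orthogonally along the generators. The images form a convex polygonal path of length $O(B)$. So at least $(l-1)/2$ of the vectors $P_{i+1}-P_i$ lie in a solid circular cylinder centered at the origin, of length $O(B)$ and radius $O(B/l)$. No two of these vectors are parallel.

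When the lattice points of a symmetric convex body span the space, their number is at most a constant times its volume divided by the covolume of the lattice. If our vectors span $\mathbb R^3$, this gives $l\lesssim B^3/l^2$. If they span a plane, that plane cuts the cylinder in a set of area $O(B^2/l)$, and we get $l\lesssim B^2/l$. In both cases $l\lesssim B$.

For (iii), let $U=\{v\in\mathbb R^4:\partial_vG\equiv0\}$. Since $G$ is irreducible and nonlinear, $\dim U\le2$. If $v\notin U$, every plane in $V$ parallel to $v$ is a component of $V\cap\{\partial_vG=0\}$, so there are at most $D^2$ such planes. Consider the short planes in $V$ whose direction is not $U$ and for which $\mu\le\lambda_2<2\mu$. Each is parallel to an integer vector $v\notin U$ of length less than $2\mu$, so there are $O(\mu^4)$ of them. By (A.3), each contains $O(B/\mu)$ points of $A$. Summing $B\mu^3$ over powers of two $\mu\le4B^{1/3}$ gives $O(B^2)$.

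Suppose finally that $U$ is itself the direction of a short plane. There are then two independent integer linear forms $L_1,L_2$, with coefficients $O(B^{2/3})$, that vanish on $U$. We have $G=g(L_1,L_2)$ with $g$ irreducible of degree $e$. An irreducible plane curve of degree $e$ has $O_{e,\varepsilon}(X^{1/e+\varepsilon})$ integer points in a square of side $X$ [Bombieri and Pila (1989)]. Taking $X=O(B^{5/3})$, we see that $O(B)$ planes in $V$ with direction $U$ contain box points. Each contains $O(B)$ points of $A$, by (A.3). □

We now turn to the main case. By Lemma A.3(i) and (ii), we may assume that $A$ lies on an irreducible hypersurface $V$ of degree $e\ge3$. Put

$$\theta=\tfrac23\ \ (d=4),\qquad\theta=\tfrac47\ \ (d=3,\ e=3),\qquad\theta=\tfrac12\ \ (d=3,\ e\ge4).$$

Lemma A.2 applies to $V$ with this $\theta$, by Lemma A.1(c) in the first two cases and by Lemma A.1(a) in the third. Moreover,

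$$\theta\ge r/(r+1)\qquad\text{for }1\le r\le d-2.\tag{A.4}$$

Delete from $A$ the points of $V^\flat$ and, if $d=4$, the points on short planes contained in $V$. This removes $O(B^{d-2})$ points.

Fix $\delta>0$, and let $t_0$ be the least integer with $t_0\delta\ge\theta+\delta$. All primes below lie in $[B^\delta,2B^\delta]$. For a set $I$ of such primes, let $q_I$ be their product. An *$I$-class* of a set $A'\subset A$ is a nonempty intersection of $A'$ with a residue class of $\mathbb Z^d$ modulo $q_I$.

Let $\mathcal P$ be a set of primes. We say that the pair $(A',\mathcal P)$ has *type* $(r,t,D')$ if, for every $I\subset\mathcal P$ with $\#I=t$, each $I$-class of $A'$ lies in an algebraic subset of $V$ of dimension at most $r$ and degree at most $D'$. The next lemma lowers the dimension at the cost of one more prime.

LEMMA A.4. *Let $1\le r\le d-2$, $t\ge t_0$ and $D'\ge1$. There is $D''$, depending only on $t,D',\delta$ and $K$, with the following property. For every $l'$ there is $l$, independent of $B$, such that every pair $(A',\mathcal P)$ of type $(r,t,D')$ with $\#\mathcal P=l$ has subsets $A''\subset A'$ and $\mathcal P'\subset\mathcal P$ for which*

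$$\#A''\ge2^{-l}\#A',\qquad\#\mathcal P'=l',$$

*and $(A'',\mathcal P')$ has type $(r-1,t+1,D'')$.*

PROOF. For each $I\subset\mathcal P$ of size $t$ and each $I$-class of $A'$, fix an algebraic set as in the definition. For $P$ in that class, let $W_I(P)$ be an irreducible component of this set that contains $P$.

Let $J\subset\mathcal P$ have size $t+1$, and let $\mathcal C$ be a $J$-class of $A'$. The family

$$\mathcal W=\{W_I(P):I\subset J,\ \#I=t,\ P\in\mathcal C\}$$

has at most $(t+1)D'$ members. Define $Y(J,\mathcal C)$ as the union of the following sets:

1. the members of $\mathcal W$ of dimension less than $r$;
2. the intersections of two distinct members of dimension $r$;
3. the set $\mathcal C\cap W$, for each member $W$ of dimension $r$ that is an affine subspace;
4. for each other member $W$ of dimension $r$, the set $W^\flat$ and, if some $P\in\mathcal C\cap W\setminus W^\flat$ has $\Delta_W(P)$ coprime to $q_J$, one set given by Lemma A.2(ii) for this residue class.

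Lemma A.2(ii) is applicable in item 4 by (A.4), and the set it gives contains $\mathcal C\cap W$.

Each set in item 3 has at most $K$ points. This is clear if $W$ is a line. If $W$ is a plane, then $d=4$, and differences of points of $\mathcal C$ are $q_J$ times integer vectors of length at most $4B^{1/3}$. Three noncollinear points in $\mathcal C\cap W$ would make $W$ a short plane in $V$, and the points of such planes have been deleted.

Thus $Y(J,\mathcal C)$ is an algebraic subset of $V$ of dimension at most $r-1$. Its degree is bounded by a number $D''$ that does not depend on $\#\mathcal P$. Call $J$ *good* for $P$ if $P\in Y(J,\mathcal C)$, where $\mathcal C$ is the $J$-class of $P$.

By Lemma A.2(i), there is $c=c(D',\delta)$ such that at most $c$ of our primes divide any one of the nonzero integers $\Delta_W(P)$. We claim that, for every $P\in A'$, every set $\mathcal Q\subset\mathcal P$ of $t+1+c$ primes has a subset that is good for $P$.

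Suppose not. By items 1 and 2, $W_I(P)$ has dimension $r$ and equals $W_{I'}(P)$ whenever $I,I'\subset\mathcal Q$ differ by the exchange of one prime. Any two subsets of size $t$ are joined by a sequence of such exchanges. So $W_I(P)$ is one and the same variety $W$ for all $I\subset\mathcal Q$. By items 3 and 4, $W$ is not an affine subspace and $P\notin W^\flat$. We can now choose $J\subset\mathcal Q$ of size $t+1$ containing no prime factor of $\Delta_W(P)$. By item 4, this $J$ is good for $P$. This contradiction proves the claim.

By the theorem of Ramsey (1930), we can choose $l$ so that every coloring of the $(t+1)$-subsets of an $l$-set as good or bad contains either an $l'$-set with all its $(t+1)$-subsets good, or a $(t+1+c)$-set with all of them bad. The claim rules out the second alternative. So each $P\in A'$ has an $l'$-set $\mathcal P'(P)\subset\mathcal P$ all of whose $(t+1)$-subsets are good for $P$. Let $\mathcal P'$ be the most frequent of these sets, and let $A''$ consist of the points for which it occurs. For $J\subset\mathcal P'$ of size $t+1$, each $J$-class of $A''$ lies in one set $Y(J,\mathcal C)$. □

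We can now finish the proof of Theorem 2.1. Start with a set $\mathcal P$ containing a large but bounded number of primes. For each $P\in A$, only $O(1)$ of them divide $\Delta_V(P)$, and this bound does not depend on $\#\mathcal P$. Keep a fixed positive proportion of the points for which these exceptional primes are the same, and discard those primes. By Lemma A.2(ii), the resulting pair has type $(d-2,t_0,O(1))$.

Apply Lemma A.4 $d-2$ times. The successive degree bounds do not depend on the numbers of primes. They can therefore be fixed first, and the numbers of primes chosen afterward, working back from the last step. We obtain a subset $A^*\subset A$ with $\#A\lesssim\#A^*$ and a set $J$ of $t_0+d-2$ primes such that every $J$-class of $A^*$ has $O(1)$ points.

For $p\in J$, the equation $G$ of $V$ is nonzero modulo $p$, because $p\nmid\Delta_V(P)$ for $P\in A^*$. It therefore has at most $Dp^{d-1}$ zeros modulo $p$. Since $t_0\delta<\theta+2\delta$, we conclude that

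$$\#A\lesssim q_J^{\,d-1}\lesssim B^{(d-1)(\theta+d\delta)}.$$

In the three cases $(d-1)\theta$ equals $2$, $8/7$ and $1$, respectively. Taking $\delta$ small completes the proof. □

**B. Proof of Theorem 2.2.** If $d>4$, fix $x_4,\dots,x_{d-1}$ in each of $O(n^{d-4})$ ways and apply the case $d=4$. So let $d\in\{3,4\}$, in which case $\eta^d\beta=1$. We use the real determinant method of Bombieri and Pila (1989). It was extended to higher dimensions by Pila (2004), and used for points near a variety by Heath-Brown (2009).

Put $a=\eta+\varepsilon$ and $a'=\eta\beta$, so that $a^{d-1}a'>1$. Divide $[0,1]^{d-1}$ into $O(n^{(d-1)a})$ cubes of side at most $n^{-a}$. Fix one of them, with center $y_0$, and let $p$ be the Taylor polynomial of $\varphi$ of degree $\beta-1$ at $y_0$. Introduce the coordinates

$$v=x^{(d)}-y_0,\qquad u=x_d-p(x^{(d)}).$$

At the points of $T$ over this cube, $|v|\lesssim n^{-a}$ and $|u|\lesssim n^{-a'}$.

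Let $l=\binom{m+d}{d}$, and let $\mathcal D$ be the determinant of the $l$ monomials in $x$ of degree at most $m$, evaluated at any $l$ of these points. The degrees add up to $dml/(d+1)$. So either $\mathcal D=0$ or

$$|\mathcal D|\ge n^{-dml/(d+1)}.\tag{B.1}$$

Each monomial in $x$ is a polynomial in $(v,u)$ whose degree and coefficients are bounded in terms of $m,\beta$ and $M$. Give $v^iu^j$ the weight $a|i|+a'j$, and expand $\mathcal D$ by multilinearity. Only terms with $l$ distinct monomials in $(v,u)$ survive. Hence $|\mathcal D|\lesssim n^{-\Omega}$, where $\Omega$ is the sum of the $l$ smallest weights.

The number of monomials of weight at most $w$ is asymptotic to $w^d/(d!\,a^{d-1}a')$. It follows that, as $m\to\infty$,

$$\Omega=(1+o(1))\,(a^{d-1}a')^{1/d}\,\frac{dml}{d+1}.$$

For a large fixed $m$ and large $n$, this is incompatible with (B.1). All these determinants therefore vanish, and the points over the cube lie on a hypersurface of degree at most $m$.

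After multiplication by $n$ and an integer translation, these points lie in $[-B,B]^d$ with $B\lesssim n^{1-\eta}$. Theorem 2.1 gives

$$\#T\lesssim n^{(d-1)(\eta+\varepsilon)+(1-\eta)\kappa+\varepsilon}.$$

Apart from multiples of $\varepsilon$, the exponent is $2+\eta$ for $d=4$ and $(8+6\eta)/7$ for $d=3$. In both cases this is $d-\rho$. □

**C. Proof of Theorem 3.1.** By symmetry we may take $\nu=d$.

(i) Suppose that $T\subset\mathcal X$ is shattered, so that every subset of $T$ is cut out by a fragment satisfying (C1). No line contains $2K+1$ points of $T$, since selecting alternate points would require $K+1$ intervals.

The set

$$\Gamma=\{(\varphi(x^{(d)})-x_d)_{x\in T}:\varphi\in\Sigma(\beta,M)\}\subset\mathbb R^T$$

is convex and meets every closed orthant. Its closure contains the origin. Otherwise some vector $\lambda$ would satisfy $\lambda\cdot\gamma>0$ for all $\gamma\in\Gamma$, and this fails in a closed orthant opposite to $\lambda$. So $T$ lies within $n^{-\eta\beta}$ of the graph of a single function in $\Sigma(\beta,M)$.

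By Theorem 2.2, $\#T\lesssim n^{d-\rho+\varepsilon/2}$. A family of subsets of an $N$-set that shatters no set of more than $v$ points has at most $(N+1)^v$ members [Sauer (1972)]. This proves (i).

(ii) Let $T$ be the set of design points at which $E$ and $\tilde E$ differ. By Taylor's theorem they lie within vertical distance $O(n^{-\eta\beta})$ of the JLS. By Theorem 2.2, it suffices to show that each line contains $O(1)$ of them. Note that $\eta\beta\ge\beta^{2/3}>K$.

A vertical line contains at most one point of $T$. Any other line can be written as $\{(y+tw,L(t)):t\in\mathbb R\}$, with $w$ a unit vector and $L$ affine. Put $g(t)=\varphi(y+tw)-L(t)$. The points of $T$ on the line give parameters $t$ that are at least $1/n$ apart and satisfy $|g(t)|\lesssim n^{-\eta\beta}$.

By (C2) and the bound on derivatives of order up to $K+1$, the domain of $g$ splits into $O(1)$ intervals on each of which $|g^{(j)}|\ge1/(2M)$ for some fixed $j$ with $2\le j\le K$. Suppose that one such interval contained $j+1$ of the parameters. The divided difference of $g$ at them would be at least $1/(2Mj!)$ in absolute value, by the mean value theorem. It would also be $O(n^{j-\eta\beta})$, which tends to zero. This is impossible for large $n$. □

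**D. Proof of Theorem 5.1.** We use a standard bound for least squares. Here $\|\cdot\|$ is the Euclidean norm on $\mathbb R^{\mathcal X}$.

LEMMA D.1. *Let $\hat f$ minimize $\|z-g\|$ over $g$ in a union of $L$ linear subspaces, each of dimension at most $p$. For every nonrandom $f^*$ in this union,*

$$\mathbb E\|\hat f-f\|^2\le2\|f^*-f\|^2+32\sigma^2(\log L+p+1).$$

PROOF. Enlarge each subspace by $f^*$, and let $Z$ be the largest norm of the projection of $\xi$ onto an enlarged subspace. The inequality $\|z-\hat f\|\le\|z-f^*\|$ gives

$$\|\hat f-f\|^2-\|f^*-f\|^2\le2\langle\xi,\hat f-f^*\rangle\le2Z(\|\hat f-f\|+\|f^*-f\|).$$

Hence $\|\hat f-f\|\le\|f^*-f\|+2Z$. Also $\mathbb E\exp\{Z^2/(4\sigma^2)\}\le L\,2^{(p+1)/2}$. By Jensen's inequality, $\mathbb EZ^2\le4\sigma^2(\log L+p+1)$. □

Both fits have this form, with one subspace for each choice of candidates in all the windows. Each subspace has dimension

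$$p\lesssim b^{-d}\lesssim N^{d/(2\alpha+d)}+h^{-d}.$$

For $\hat f_1$, Theorem 3.1(i) gives $\log L\lesssim n^{d-\rho+\varepsilon}$. Define $f^*$ by using the true fragments and replacing each $g_s$ by its Taylor polynomial on each smoothing cube. Then $\|f^*-f\|^2\lesssim Nb^{2\alpha}\le N^{d/(2\alpha+d)}$. Lemma D.1 gives the stated bound after division by $N$.

For $\hat f_2$, we have $\log L\lesssim h^{-d}\log n\lesssim n^{d\eta}\log n$. The assumption $\beta\ge7$ gives $\eta\le2/3$ when $d\ge4$ and $\eta\le8/15$ when $d=3$. In both cases $d\eta\le d-\rho$. Define $f^*$ as before, but with $\tilde E_1,\dots,\tilde E_K$ in place of the true fragments. By Theorem 3.1(ii), the vector $s(x)$ is changed at $O(n^{d-\rho+\varepsilon})$ design points. The error $|f^*-f|$ is $O(1)$ at those points and $O(b^\alpha)$ at the others. Lemma D.1 again gives the result. □

**E. Proof of Theorem 5.2.** Among the $n^{d-1}$ vectors $i\in\{1,\dots,n\}^{d-1}$, at least $n^{d-2}/(2d)$ have the same value of $|i|^2$ modulo $2dn$. Let

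$$\varphi_0(y)=c_0+|y|^2/(2d).$$

Since $n\varphi_0(i/n)=nc_0+|i|^2/(2dn)$, we can choose $c_0\in[1/4,1/4+1/n)$ so that $n\varphi_0(i/n)$ is an integer for all these vectors. The set $T$ of design points on the graph of $\varphi_0$ then has at least $n^{d-2}/(2d)$ elements.

Given $\tau\in\{0,1\}^T$, choose a polynomial $p_\tau$ with $p_\tau(x^{(d)})=2\tau_x-1$ for $x\in T$. Put $\varphi_\tau=\varphi_0+\gamma p_\tau$. For small enough $\gamma>0$, the function $\varphi_\tau$ and all its partial derivatives are bounded by 2, and its Hessian has eigenvalues at least $1/(2d)$. We can also arrange that no design point outside $T$ changes sides.

The fragment $E_\tau$ of $\varphi_\tau$ satisfies (C1) by convexity, and it satisfies (C2) when $K<\beta$. So its indicator belongs to each class in the theorem. These indicators agree on $\mathcal X\setminus T$ and equal $\tau$ on $T$. Under the uniform prior on $\tau$, estimating them amounts to $\#T$ independent problems of estimating a fair bit in $N(0,\sigma^2)$ noise. The Bayes MSE is therefore at least a constant times $\#T/N\ge n^{-2}/(2d)$.

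For the other term, take all the $g_s$ equal to one function $g$. Divide the design space into cubes of side $b\asymp N^{-1/(2\alpha+d)}$. Let $g$ be a sum of smooth bumps of height $cb^\alpha$, one supported inside each cube, with independent random signs. For small $c$, the function $g$ lies in the Hölder ball. Since $nb\to\infty$, each bump has squared norm of order $Nb^{2\alpha+d}\asymp1$ on the design. Each cube thus contributes at least a positive constant to the Bayes risk for $\|\hat f-f\|^2$. The Bayes MSE is at least a constant times $b^{-d}/N\asymp N^{-2\alpha/(2\alpha+d)}$. The two lower bounds together prove the theorem. □
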